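\documentclass[12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=3cm,right=2.8cm,top=3.1cm,bottom=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\e}{\varepsilon}
\newcommand{\bF}{\mathbf F}
\newcommand{\bP}{\mathbf P}
\newcommand{\bR}{\mathbf R}
\newcommand{\cP}{\mathcal P}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\nn}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[A strengthened Pr\'ekopa--Leindler inequality]{A strengthened Pr\'ekopa--Leindler inequality for log-concave functions}
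\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that for two integrable log-concave functions on $\RR^n$ with a common
barycenter and with covariance matrices at most $\sigma^2\id$, the
Pr\'ekopa--Leindler inequality remains true when its hypothesis is relaxed by
the term $\frac\kappa2t(1-t)|x-y|^2$, where $\kappa=1/(K_n\sigma^2)$. Here
$K_n$ is the Kannan--Lov\'asz--Simonovits constant, which is $O(\log n)$ by a
theorem of Klartag and bounded according to recent preprints. This removes both
the evenness and the strong convexity from a theorem of Cordero-Erausquin,
Livshyts and Rotem. If the potentials have Hessian at least $a\,\id$, one may
also take $\kappa=\sqrt a/\sigma$, which contains their theorem with its sharp
constant. We also treat distinct barycenters and any number of functions, and
deduce a log-Sobolev inequality for pairs of log-concave measures with common
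support and barycenter, with a constant governed by the larger covariance.
\end{abstract}
\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The Pr\'ekopa--Leindler inequality \cite{Prekopa,Leindler} is the basic
concavity principle for integrals on $\RR^n$. Given $0<t<1$ and measurable
$f,g,h:\RR^n\to(-\infty,\infty]$ with
\begin{equation}\label{eq:PL-hyp}
h((1-t)x+ty)\le(1-t)f(x)+tg(y)\qquad(x,y\in\RR^n),
\end{equation}
it asserts that $\int e^{-h}\ge(\int e^{-f})^{1-t}(\int e^{-g})^t$. Lebesgue
measure may be replaced here by any log-concave measure.

Cordero-Erausquin, Livshyts and Rotem \cite[Theorem 1.1]{CLR} found that, for
a restricted class of functions, a log-\emph{convex} weight is admissible as
well. Write $q(x)=|x|^2/2$, and call a function $F$ \emph{$a$-convex} if $F-aq$
is convex. They proved that if $c>0$ and $f,g$ are even and $2c$-convex, then
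\eqref{eq:PL-hyp} implies
\begin{equation}\label{eq:CLR}
\int e^{-h}e^{\frac c2|x|^2}\ge
\left(\int e^{-f}e^{\frac c2|x|^2}\right)^{1-t}
\left(\int e^{-g}e^{\frac c2|x|^2}\right)^{t}.
\end{equation}
In terms of $F=f-cq$, $G=g-cq$ and $H=h-cq$, condition \eqref{eq:PL-hyp} is the
case $\kappa=c$ of
\begin{equation}\label{eq:slack}
H((1-t)x+ty)\le(1-t)F(x)+tG(y)+\frac\kappa2\,t(1-t)|x-y|^2 .
\end{equation}
Their theorem thus says that for even $c$-convex $F$ and $G$, the
Pr\'ekopa--Leindler inequality holds under the relaxed hypothesis
\eqref{eq:slack} with $\kappa=c$.

Two other lines of work lead to statements of this kind. Following Aishwarya
and Rotem \cite{AR}, Aishwarya and Li \cite{AL} constructed a coupling of even
strongly log-concave measures along which the entropy is uniformly concave.
Their estimate implies \eqref{eq:CLR} by duality, and it carries a dimensional
term which we do not pursue. Milman, Nakamura and Tsuji
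\cite[Theorem 1.10]{MNT} reduced a large family of inequalities with quadratic
kernels, for centered functions obeying Hessian bounds, to the Gaussian case.
In view of their result, replacing ``even'' by ``centered'' above should be
regarded as essentially known. In all these approaches $\kappa$ is supplied by a
lower bound on the Hessians. They give no positive $\kappa$ for exponential
measures, or for uniform measures on convex bodies.

In Section \ref{sec:PL} we prove that convexity suffices, and that the size of
$\kappa$ is governed by the covariance. For convex $F$ with
$0<\int e^{-F}<\infty$, let $\mu_F$ be the probability measure with density
proportional to $e^{-F}$, and let $b_F$ be its barycenter. Let $K_n$ be the
least constant such that
\begin{equation}\label{eq:KLS}
\var_\rho\varphi\le K_n\nn{\cov\rho}_{\mathrm{op}}\int|\nabla\varphi|^2\dd\rho
\end{equation}
for all probability measures $\rho$ with a log-concave density on $\RR^n$ and
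all $\varphi\in C_c^\infty(\RR^n)$. Kannan, Lov\'asz and Simonovits \cite{KLS}
conjectured that $K_n$ is bounded, and Klartag \cite{Klartag} proved
$K_n\le C\log(n+1)$. Proofs of the conjecture appear in the recent preprints
\cite{SZ,BKL,BK}, and \cite[Theorem 1]{Milman} gives $K_n\le161$. Our
statements are made in terms of $K_n$, so their proofs do not depend on these
preprints. For $a\ge0$ and $\sigma>0$ put
\[
\kappa_n(a,\sigma)=\max\left\{\frac{\sqrt a}{\sigma},\ \frac1{K_n\sigma^2}\right\}.
\]

\begin{theorem}\label{thm:main}
Let $a\ge0$, $\sigma>0$ and $0<\kappa\le\kappa_n(a,\sigma)$. Let
$F,G:\RR^n\to(-\infty,\infty]$ be $a$-convex functions such that $e^{-F}$ and
$e^{-G}$ have finite positive integrals and
\[
\cov\mu_F\preceq\sigma^2\id,\qquad \cov\mu_G\preceq\sigma^2\id .
\]
If $0<t<1$ and a measurable $H:\RR^n\to(-\infty,\infty]$ satisfies
\eqref{eq:slack} for all $x,y\in\RR^n$, then
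\begin{equation}\label{eq:main}
\int e^{-H}\ge e^{-\frac\kappa2t(1-t)|b_F-b_G|^2}
\left(\int e^{-F}\right)^{1-t}\left(\int e^{-G}\right)^{t}.
\end{equation}
\end{theorem}

When $b_F=b_G$ the exponential factor equals $1$. Returning to $f,g,h$, we get
the following.

\begin{corollary}\label{cor:weight}
Let $c>0$ and $a\ge0$, and let $f,g$ be $(c+a)$-convex. Suppose that
$e^{-f+cq}$ and $e^{-g+cq}$ have finite positive integrals and that, once
normalized, they have the same barycenter and covariance matrices at most
$\sigma^2\id$. If
\[
c\sigma^2\le 1/K_n\qquad\text{or}\qquad c^2\sigma^2\le a,
\]
then \eqref{eq:PL-hyp} implies \eqref{eq:CLR}.
\end{corollary}

The theorem of \cite{CLR} is the case $a=c$ for even functions, since the
Brascamp--Lieb inequality \cite{BrascampLieb} then allows $\sigma^2=1/c$. Already
for even $c$-convex $F$ and $G$, Theorem \ref{thm:main} raises $\kappa$ from $c$
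to $\sqrt c/\sigma$, which is larger whenever $\sigma^2<1/c$. The main point,
however, is the case $a=0$. After the substitution $x\mapsto\Sigma^{1/2}x$ it
gives an affinely invariant statement, with no size assumption at all.

\begin{corollary}\label{cor:affine}
Let $F,G$ be convex, let $e^{-F}$ and $e^{-G}$ have finite positive integrals,
and suppose that $b_F=b_G$. Put $\Sigma=\cov\mu_F+\cov\mu_G$. If $0<t<1$ and a
measurable $H$ satisfies
\[
H((1-t)x+ty)\le(1-t)F(x)+tG(y)+\frac{t(1-t)}{2K_n}\ip{\Sigma^{-1}(x-y)}{x-y}
\]
for all $x,y$, then $\int e^{-H}\ge(\int e^{-F})^{1-t}(\int e^{-G})^t$.
\end{corollary}

Theorem \ref{thm:main} is a special case of an inequality for several
functions, in which the covariance bound is imposed on arbitrary test measures.
For a probability measure $\mu$ with density $p$ we write
$S(\mu)=-\int p\log p$.

\begin{theorem}\label{thm:general}
Let $a\ge0$, $\sigma>0$ and $0<\kappa\le\kappa_n(a,\sigma)$. For
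$1\le i\le m$, let $\mu_i$ be an absolutely continuous probability measure on
$\RR^n$ with finite second moment, finite $S(\mu_i)$, barycenter $b_i$ and
$\cov\mu_i\preceq\sigma^2\id$. Let $F_i:\RR^n\to(-\infty,\infty]$ be $a$-convex
and $\mu_i$-integrable. Let $t_i>0$ with $\sum t_i=1$, and put
$\bar b=\sum t_ib_i$. If a measurable $H:\RR^n\to(-\infty,\infty]$ satisfies
\[
H(z)\le\sum_{i=1}^m t_i\bigl(F_i(x_i)+\kappa q(x_i-z)\bigr)
\qquad\text{whenever } z=\sum_{i=1}^m t_ix_i,
\]
then
\[
\log\int e^{-H}\ge\sum_{i=1}^m t_i
\left(S(\mu_i)-\int F_i\dd\mu_i-\kappa q(b_i-\bar b)\right).
\]
\end{theorem}

Like the proof in \cite{CLR}, ours differentiates twice along an
inf-convolution, and needs a spectral gap for each intermediate measure. Strong
convexity passes from the endpoints to the intermediate measures, but no such
control of the covariance is available. We get around this by adding to each
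$F_i$ a convex quadratic polynomial with $\mu_i$-mean zero, and minimizing the
integral over these polynomials, separately for each value of the weights. The
first order conditions at a minimizer give exactly the covariance bound that
was missing, and the minimal value turns out to be log-concave in the weights.

This device has two precedents that we know of. Liu, Sun and Xiong \cite{LSX}
minimize over linear tilts to keep an interpolation centered, in their work on
the logarithmic Brunn--Minkowski inequality. First order conditions of the same
type show that the log-concave projection of D\"umbgen, Samworth and Schuhmacher
\cite{DSS} preserves the mean and decreases the covariance.

\medskip

In Section \ref{sec:LSI} we differentiate \eqref{eq:main} at $t=0$, in the
manner of Bobkov and Ledoux \cite{BobkovLedoux}. A log-concave measure need not
satisfy a log-Sobolev inequality, but it does satisfy one against log-concave
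measures with the same support, the same barycenter and bounded covariance.

\begin{theorem}\label{thm:LSI}
Let $a\ge0$, $\sigma>0$ and $0<\kappa\le\kappa_n(a,\sigma)$. Let
$\Omega\subseteq\RR^n$ be open and convex, and let $F,G:\Omega\to\RR$ be
$a$-convex. Suppose that $\dd\nu=e^{-F}\mathbf 1_\Omega\dd x$ and
$\dd\mu=e^{-G}\mathbf 1_\Omega\dd x$ are probability measures with barycenters
$b_\nu,b_\mu$ and covariance matrices at most $\sigma^2\id$. Then
\begin{equation}\label{eq:LSI}
\int\log\frac{\mathrm d\nu}{\mathrm d\mu}\dd\nu\le
\frac1{2(a+\kappa)}\int\left|\nabla\log\frac{\mathrm d\nu}{\mathrm d\mu}\right|^2\dd\nu
+\frac\kappa2|b_\nu-b_\mu|^2 .
\end{equation}
\end{theorem}

For $a=0$ and $b_\nu=b_\mu$ this is a log-Sobolev inequality with constant
$K_n\sigma^2/2$. When $\mu$ is Gaussian, improvements of this type are due to
Fathi, Indrei and Ledoux \cite{FIL}; see also \cite[Corollary 1.8]{AR}.

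Finally, Section \ref{sec:sharp} concerns sharpness. For $a=1/\sigma^2$ the
value $\kappa_n(a,\sigma)$ is optimal, and for $0\le a\le1/\sigma^2$ it is
optimal up to the factor $K_n$. Neither covariance bound can be dropped, and
the exponential factor in \eqref{eq:main} cannot be improved. Moreover, the
case $a=0$ of Theorem \ref{thm:main} with a dimension-free constant implies
that $K_n$ is bounded, so the two statements are equivalent.

\section{Preliminaries}\label{sec:prelim}

We call $F:\RR^n\to\RR$ \emph{regular} if it is $C^\infty$ and
$\alpha\id\preceq\nabla^2F\preceq\beta\id$ for some constants
$0<\alpha\le\beta$. Let $V$ be regular, $\rho=\mu_V$, and
$Lu=\Delta u-\ip{\nabla V}{\nabla u}$. For $u\in C_c^\infty(\RR^n)$ and smooth
$\psi$, integration by parts gives
\begin{align}
-\int\psi Lu\dd\rho&=\int\ip{\nabla\psi}{\nabla u}\dd\rho,\label{eq:ibp}\\
\int(Lu)^2\dd\rho&=\int\left(\nn{\nabla^2u}_{HS}^2
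+\ip{\nabla^2V\nabla u}{\nabla u}\right)\dd\rho.\label{eq:bochner}
\end{align}
The functions $Lu$ with $u\in C_c^\infty$ are dense among the mean zero
functions of $L^2(\rho)$; see \cite{CEFM}. Indeed, a function
$\varphi\in L^2(\rho)$ orthogonal to all of them is smooth and solves
$L\varphi=0$. Then
$\int|\nabla(\chi\varphi)|^2\dd\rho=\int\varphi^2|\nabla\chi|^2\dd\rho$ for
every cutoff $\chi$, which forces $\varphi$ to be constant. Consequently
\begin{equation}\label{eq:dual}
\var_\rho\psi=\sup_{u\in C_c^\infty}
\int\left(-2\psi Lu-(Lu)^2\right)\dd\rho\qquad(\psi\in L^2(\rho)).
\end{equation}

Klartag's improved Lichnerowicz inequality \cite[Theorem 1.3]{Klartag} states
that if $V$ is $a$-convex with $a>0$, then the Poincar\'e constant of $\rho$ is
at most $(\nn{\cov\rho}_{\mathrm{op}}/a)^{1/2}$. Together with \eqref{eq:KLS},
this shows that if $V$ is $a$-convex with $a\ge0$ and
$\cov\rho\preceq\sigma^2\id$, then
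\begin{equation}\label{eq:gap}
\kappa_n(a,\sigma)\var_\rho\varphi\le\int|\nabla\varphi|^2\dd\rho
\qquad(\varphi\in C_c^\infty).
\end{equation}

We will also use Jensen's inequality in the form
\begin{equation}\label{eq:gibbs}
\log\int e^{-U}\ge S(\mu)-\int U\dd\mu,
\end{equation}
valid when $S(\mu)$ is finite and $U\in L^1(\mu)$. If $F$ is convex and
$0<\int e^{-F}<\infty$, then $F(x)\ge c|x|-C$ for some $c,C>0$. Hence $\mu_F$
has moments of all orders, $F\in L^1(\mu_F)$, and \eqref{eq:gibbs} is an
equality for $U=F$ and $\mu=\mu_F$.

\subsection*{Proximal average}

Fix $\kappa>0$ and let $\mathcal S=\{s\in(0,\infty)^m:\sum s_i=1\}$. For
$s\in\mathcal S$ and a tuple $\bF=(F_1,\dots,F_m)$ of convex functions, define
\begin{equation}\label{eq:prox}
M_s\bF(z)=\inf\left\{\sum_is_i\bigl(F_i(x_i)+\kappa q(x_i-z)\bigr):\
\sum_is_ix_i=z\right\}
\end{equation}
and
\[
\Lambda(s,\bF)=\log\int e^{-M_s\bF}.
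\]
The convex function $M_s\bF$ is known as the proximal average \cite{BGLW}. It
is the largest $H$ allowed in Theorem \ref{thm:general} for the weights $s$.
The next lemma lists its variation formulas. For $m=2$, part (3) is the
computation in \cite[Proposition 3.2]{CLR}.

\begin{lemma}\label{lem:variation}
Let $F_1,\dots,F_m$ be regular, with
$\alpha\id\preceq\nabla^2F_i\preceq\beta\id$. Let $s\in\mathcal S$,
$V=M_s\bF$ and $\rho=\mu_V$.
\begin{enumerate}
\item The function $V$ is regular, with
$\alpha\id\preceq\nabla^2V\preceq\beta\id$. The infimum in \eqref{eq:prox} is
attained at a unique point $(x_1(z),\dots,x_m(z))$, and the maps $x_i$ are
Lipschitz.
\item Let $\bR=(R_1,\dots,R_m)$ range over tuples of polynomials of degree at
most two. Then $(s',\bR)\mapsto\Lambda(s',\bF+\bR)$ is continuous near $(s,0)$,
and
\[
\frac{\mathrm d}{\mathrm d\e}\Big|_{\e=0}\Lambda(s,\bF+\e\bR)
=-\sum_is_i\int R_i(x_i(z))\dd\rho(z).
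\]
\item Let $\xi\in\RR^m$ with $\sum\xi_i=0$, and put $w=\sum\xi_ix_i$ and
$A=\nabla^2V+\kappa\id$. Then $r\mapsto\Lambda(s+r\xi,\bF)$ is $C^2$ near $0$,
and there is a smooth $\psi\in L^2(\rho)$ with $\nabla\psi=Aw$ such that
\[
\frac{\mathrm d^2}{\mathrm dr^2}\Big|_{r=0}\Lambda(s+r\xi,\bF)
=\var_\rho\psi-\int\ip{Aw}{w}\dd\rho .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $f_i=F_i+\kappa q$. Since $\sum s_iq(x_i-z)=\sum s_iq(x_i)-q(z)$ under the
constraint, we have
\[
V(z)+\kappa q(z)=\inf\left\{\sum s_if_i(x_i):\ \sum s_ix_i=z\right\}.
\]
The Legendre transforms $f_i^*$ are smooth, with Hessians between
$(\beta+\kappa)^{-1}\id$ and $(\alpha+\kappa)^{-1}\id$. The same is true of
$g_s=\sum s_if_i^*$, so $\nabla g_s$ is a bi-Lipschitz diffeomorphism of
$\RR^n$. Let $p=p(z)$ solve $\nabla g_s(p)=z$, and set
$x_i(z)=\nabla f_i^*(p)$. These points satisfy the constraint, and
$\nabla f_i(x_i)=p$ for all $i$. By strict convexity they form the unique
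minimizer, and
\begin{equation}\label{eq:V-dual}
V(z)+\kappa q(z)=\ip zp-g_s(p)=g_s^*(z).
\end{equation}
Thus $A=D_zp=(\nabla^2g_s(p))^{-1}$, and (1) follows.

Now let $(s',\bR)$ vary in a small neighborhood of $(s,0)$. The functions
$F_i+R_i$ are regular with uniform constants, and by the implicit function
theorem $p$ and the $x_i$ are jointly smooth in $z$ and the parameters. In
particular their values at $z=0$ stay bounded. Hence, uniformly in the
parameters,
\begin{equation}\label{eq:growth}
V(z)\ge c|z|^2-C,\qquad |p(z)|+|x_i(z)|\le C(1+|z|).
\end{equation}
Dominated convergence gives the continuity in (2). Along $\bF+\e\bR$ we have
$\sum s_i\partial_\e x_i=0$, and so
\[
\partial_\e V=\sum s_iR_i(x_i)+\sum s_i\ip p{\partial_\e x_i}=\sum s_iR_i(x_i).
\]

For (3), let $\phi=\sum\xi_if_i^*$ and $\psi=\phi(p)$. Then $\nabla\phi(p)=w$
and $\nabla\psi=Aw$. Since $g_{s+r\xi}=g_s+r\phi$, differentiating
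$\nabla g_{s+r\xi}(p)=z$ gives $\partial_rp=-Aw$. From \eqref{eq:V-dual} we get
\[
\partial_rV=-\psi,\qquad \partial_r^2V=-\ip{w}{\partial_rp}=\ip{Aw}{w}.
\]
By \eqref{eq:growth}, the functions $\partial_\e V$, $\partial_rV$ and
$\partial_r^2V$ are bounded by $C(1+|z|^2)$. We may therefore differentiate
under the integral sign, which yields the formulas in (2) and (3).
\end{proof}

\section{Second variation with quadratic corrections}\label{sec:PL}

This section contains the proofs of Theorems \ref{thm:general} and
\ref{thm:main}. The first ingredient is a Brascamp--Lieb inequality improved by
the spectral gap. It is a variant of \cite[Proposition 3.1]{CLR} and of an
inequality of Cordero-Erausquin \cite{CE}, and its proof uses the $L^2$
argument of \cite{CEFM}. Evenness is replaced by a centering condition on the
vector field $w$.

\begin{proposition}\label{prop:BL}
Let $V$ be regular, $\rho=\mu_V$ and $\kappa>0$, and suppose that
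$\kappa\var_\rho\varphi\le\int|\nabla\varphi|^2\dd\rho$ for all
$\varphi\in C_c^\infty$. Put $A=\nabla^2V+\kappa\id$. If $\psi\in L^2(\rho)$ is
smooth and $\nabla\psi=Aw$, where $w\in L^2(\rho;\RR^n)$ and $\int w\dd\rho=0$,
then
\[
\var_\rho\psi\le\int\ip{Aw}{w}\dd\rho .
\]
\end{proposition}

\begin{proof}
Take $u\in C_c^\infty$ and set $v=\int\nabla u\dd\rho$. The Poincar\'e
inequality for the partial derivatives of $u$ gives
$\int\nn{\nabla^2u}_{HS}^2\dd\rho\ge\kappa\int|\nabla u|^2\dd\rho-\kappa|v|^2$.
By \eqref{eq:bochner},
\[
\int(Lu)^2\dd\rho\ge\int\ip{A\nabla u}{\nabla u}\dd\rho-\kappa|v|^2 .
\]
Combining this with \eqref{eq:ibp} and completing the square, we find
\begin{align*}
\int\left(-2\psi Lu-(Lu)^2\right)\dd\rho
&\le\int\bigl(2\ip{Aw}{\nabla u}-\ip{A\nabla u}{\nabla u}\bigr)\dd\rho+\kappa|v|^2\\
&=\int\bigl(\ip{Aw}w-\ip{A(w-\nabla u)}{w-\nabla u}\bigr)\dd\rho+\kappa|v|^2 .
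\end{align*}
Now $A\succeq\kappa\id$, and $w-\nabla u$ has mean $-v$. Hence
$\int\ip{A(w-\nabla u)}{w-\nabla u}\dd\rho\ge\kappa|v|^2$, and
\eqref{eq:dual} finishes the proof.
\end{proof}

For the next two statements we place ourselves in the setting of Theorem
\ref{thm:general}, and assume in addition that the $F_i$ are regular and that
all $b_i=0$. Write $\Sigma_i=\cov\mu_i$. This matrix is positive definite
because $\mu_i$ has a density. Let $\cP_i$ be the closed convex cone of
polynomials
\[
P_i(x)=\frac12\ip{B_ix}{x}+\ip{v_i}{x}-\frac12\tr(B_i\Sigma_i),
\qquad B_i\succeq0,\quad v_i\in\RR^n .
\]
These are the convex polynomials of degree at most two with
$\int P_i\dd\mu_i=0$. Each $F_i+P_i$ is again regular and $a$-convex. Put
$\cP=\cP_1\times\dots\times\cP_m$ and
\[
\Phi(s)=\inf_{\bP\in\cP}\Lambda(s,\bF+\bP)\qquad(s\in\mathcal S).
\]

\begin{lemma}\label{lem:minimizer}
The function $\Phi$ is continuous on $\mathcal S$, and for each $s$ the infimum
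is attained. Let $\bP$ be a minimizer, and let $\rho$ and $x_i$ be the measure
and the maps associated by Lemma \ref{lem:variation} with $s$ and $\bF+\bP$.
Then
\[
\int x_i\dd\rho=0\quad(1\le i\le m),\qquad \cov\rho\preceq\sigma^2\id .
\]
\end{lemma}

\begin{proof}
Choose $\eta>0$ with $\Sigma_i\succeq11\eta^2\id$ for all $i$. Given
$\bP\in\cP$, let $y_i=-2\eta v_i/|v_i|$, with $y_i=0$ if $v_i=0$. For
$|u|\le\eta$ we have $|u+y_i|\le3\eta$, and therefore
\[
P_i(u+y_i)\le\frac92\eta^2\tr B_i-\eta|v_i|-\frac{11}2\eta^2\tr B_i
=-\eta|v_i|-\eta^2\tr B_i .
\]
Use the points $u+y_i$ in \eqref{eq:prox} for $z=u+\sum s_iy_i$, and integrate
over $|u|\le\eta$. This gives
\[
\Lambda(s,\bF+\bP)\ge\sum_is_i\left(\eta|v_i|+\eta^2\tr B_i\right)-C,
\]
with $C$ independent of $s$ and $\bP$. By Lemma \ref{lem:variation}(2), the
left-hand side is continuous on $\mathcal S\times\cP$. Since
$\Phi(s)\le\Lambda(s,\bF)$, for $s$ in a compact subset of $\mathcal S$ the
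infimum may be restricted to a fixed compact subset of $\cP$. So it is
attained, and $\Phi$ is continuous.

Let $\bP$ be a minimizer. If $R\in\cP_i$, then $P_i+\e R\in\cP_i$ for all
$\e\ge0$, and Lemma \ref{lem:variation}(2) shows that
\[
\int R(x_i(z))\dd\rho(z)\le0 .
\]
For $\theta\in\RR^n$, the choices $R(x)=\pm\ip\theta x$ and
$R(x)=\ip\theta x^2-\ip{\Sigma_i\theta}\theta$ give
\[
\int x_i\dd\rho=0,\qquad
\int\ip\theta{x_i}^2\dd\rho\le\ip{\Sigma_i\theta}\theta\le\sigma^2|\theta|^2 .
\]
Since $z=\sum s_ix_i(z)$, convexity of the square yields
$\int\ip\theta z^2\dd\rho(z)\le\sigma^2|\theta|^2$.
\end{proof}

\begin{proposition}\label{prop:concave}
The function $\Phi$ is concave on $\mathcal S$.
\end{proposition}

\begin{proof}
Let $s(r)=s(0)+r\xi$, $0\le r\le1$, be a segment in $\mathcal S$, and let
$\ell$ be the affine function which agrees with $\Phi(s(r))$ at $r=0$ and
$r=1$. Suppose that $\Phi(s(r))<\ell(r)$ for some $r$. For small $\e>0$, the
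continuous function
\[
r\mapsto\Phi(s(r))-\ell(r)+\e r(1-r)
\]
then attains a negative minimum at some $r_0\in(0,1)$. Let $\bP$ be a minimizer
for $s(r_0)$. We have $\Lambda(s(r),\bF+\bP)\ge\Phi(s(r))$ for all $r$, with
equality at $r_0$. Hence $\Lambda(s(r),\bF+\bP)-\ell(r)+\e r(1-r)$ is also
minimal at $r_0$, and
\begin{equation}\label{eq:contradiction}
\frac{\mathrm d^2}{\mathrm dr^2}\Big|_{r=r_0}\Lambda(s(r),\bF+\bP)\ge2\e .
\end{equation}

Apply Lemma \ref{lem:variation} to $s(r_0)$ and $\bF+\bP$. The potential $V$ is
regular and $a$-convex by part (1), and $\cov\rho\preceq\sigma^2\id$ by Lemma
\ref{lem:minimizer}. By \eqref{eq:gap}, $\rho$ satisfies the Poincar\'e
inequality required in Proposition \ref{prop:BL}. Lemma \ref{lem:minimizer}
also shows that $w=\sum\xi_ix_i$ has mean zero. By part (3) and Proposition
\ref{prop:BL}, the left-hand side of \eqref{eq:contradiction} is at most $0$,
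a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Write $t=(t_1,\dots,t_m)$. The hypothesis says that $H\le M_t\bF$, so we must
bound $\Lambda(t,\bF)$ from below. In the first two steps all $b_i$ vanish, and
the goal is
\begin{equation}\label{eq:goal}
\Lambda(t,\bF)\ge\sum_it_i\left(S(\mu_i)-\int F_i\dd\mu_i\right).
\end{equation}

\medskip\noindent\textbf{Step 1: regular functions.}
We estimate $\Phi$ near the vertices $e_j$ of the simplex. Fix $j$,
$s\in\mathcal S$ and $\bP\in\cP$. If $z=\sum s_ix_i$, then
$\sum s_iq(x_i-z)\le\sum s_iq(x_i-x_j)$. Freeze the points $x_i$ for $i\ne j$,
and change variables from $z$ to $x_j$. This gives
\[
\Lambda(s,\bF+\bP)\ge n\log s_j+\log\int
\exp\Bigl(-\sum_is_i\bigl((F_i+P_i)(x_i)+\kappa q(x_i-x_j)\bigr)\Bigr)\dd x_j .
\]
Apply \eqref{eq:gibbs} with $\mu=\mu_j$, and then integrate each frozen $x_i$
against $\mu_i$. The $P_i$ have mean zero, and $q(x_i-x_j)$ has mean at most
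$n\sigma^2$ for $i\neq j$. The resulting bound does not involve $\bP$, so
\[
\Phi(s)\ge n\log s_j+S(\mu_j)-\sum_is_i\int F_i\dd\mu_i-\kappa n\sigma^2(1-s_j).
\]
In particular $\liminf_{s\to e_j}\Phi(s)\ge S(\mu_j)-\int F_j\dd\mu_j$. For
$0<\delta<1$ we have $t=\sum_jt_j((1-\delta)e_j+\delta t)$, and Proposition
\ref{prop:concave} gives
\[
\Lambda(t,\bF)\ge\Phi(t)\ge\sum_jt_j\,\Phi\bigl((1-\delta)e_j+\delta t\bigr).
\]
Letting $\delta\to0$ proves \eqref{eq:goal}.

\medskip\noindent\textbf{Step 2: removing the regularity.}
The measures $\mu_i$ stay fixed throughout this step. Adding $\e q$ to every
$F_i$ decreases the left-hand side of \eqref{eq:goal}, and changes the
right-hand side by $O(\e)$. We may thus assume that $F_i=\alpha q+U_i$, with
$\alpha>a$ and $U_i$ convex.

Suppose first that the $F_i$ are lower semicontinuous. The Moreau envelope
\[
U_i^\delta(x)=\inf_y\bigl(U_i(y)+q(x-y)/\delta\bigr)
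\]
is finite and convex, has a $\delta^{-1}$-Lipschitz gradient, and increases to
$U_i$ as $\delta\downarrow0$; see \cite{RW}. Put
$F_i^\delta=\alpha q+U_i^\delta$. Convolving $U_i^\delta$ with even, compactly
supported mollifiers, we see that $F_i^\delta$ is a uniform limit on $\RR^n$ of
regular $a$-convex functions. Both sides of \eqref{eq:goal} are $1$-Lipschitz
for the uniform distance. So $\Lambda(t,\bF^\delta)$ is finite and
\eqref{eq:goal} holds for $\bF^\delta$. As $F_i^\delta\le F_i$, we obtain
\[
\Lambda(t,\bF^\delta)\ge\sum_it_i\left(S(\mu_i)-\int F_i\dd\mu_i\right).
\]
Fix $z$, and let $\lambda\le M_t\bF(z)$ be the increasing limit of
$M_t\bF^\delta(z)$. If $\lambda<\infty$, the sets
\[
\Bigl\{(x_i):\ \sum t_ix_i=z,\quad
\sum t_i\bigl(F_i^\delta(x_i)+\kappa q(x_i-z)\bigr)\le\lambda\Bigr\}
\]
are nonempty and compact, and they decrease as $\delta\downarrow0$. A point in
their intersection shows that $M_t\bF(z)\le\lambda$. Thus
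$M_t\bF^\delta\uparrow M_t\bF$, and \eqref{eq:goal} follows by dominated
convergence.

In general, let $\bar F_i$ be the lower semicontinuous envelope of $F_i$. The
convex set $\{F_i<\infty\}$ has positive measure, so it has an interior point
$o_i$, and $\bar F_i=F_i$ away from its boundary. In particular the right-hand
side of \eqref{eq:goal} is the same for $\bar\bF$ and $\bF$. If
$\bar F_i(x)<\infty$ and $0<r<1$, then $(1-r)x+ro_i$ is an interior point, whence
$F_i((1-r)x+ro_i)\le(1-r)\bar F_i(x)+rF_i(o_i)$. With $o=\sum t_io_i$, the
convexity of $q$ now gives
\[
M_t\bF((1-r)z+ro)\le(1-r)M_t\bar\bF(z)+rC,
\]
where $C$ does not depend on $z$ or $r$. Hence
$\int e^{-M_t\bF}\ge(1-r)^ne^{-rC}\int e^{-(1-r)M_t\bar\bF}$. Letting $r\to0$,
Fatou's lemma gives $\Lambda(t,\bF)\ge\Lambda(t,\bar\bF)$, and \eqref{eq:goal}
is proved.

\medskip\noindent\textbf{Step 3: arbitrary barycenters.}
Let $\tilde\mu_i$ be the centered translate of $\mu_i$, and consider the
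$a$-convex functions
\[
\tilde F_i(x)=F_i(x+b_i)+\kappa\ip{b_i-\bar b}{x}+\kappa q(b_i-\bar b).
\]
Expanding the squares in \eqref{eq:prox} and using $\sum t_i(b_i-\bar b)=0$, we
get $M_t\tilde\bF(z)=M_t\bF(z+\bar b)$. Also
$\int\tilde F_i\dd\tilde\mu_i=\int F_i\dd\mu_i+\kappa q(b_i-\bar b)$. The
theorem is therefore \eqref{eq:goal} for $\tilde\bF$ and the $\tilde\mu_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:general} to the functions $F,G$, the measures
$\mu_F,\mu_G$ and the weights $1-t,t$. For $z=(1-t)x+ty$ we have
\[
(1-t)q(x-z)+tq(y-z)=\tfrac12t(1-t)|x-y|^2,
\]
and the same identity applies to the barycenters. It remains to recall that
$S(\mu_F)-\int F\dd\mu_F=\log\int e^{-F}$, and likewise for $G$.
\end{proof}

\begin{remark}
The weight in Corollary \ref{cor:weight} need not be quadratic. If
$W:\RR^n\to\RR$ and $\kappa q-W$ is convex, then \eqref{eq:PL-hyp} implies
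\eqref{eq:slack} for $F=f-W$, $G=g-W$ and $H=h-W$. So the Pr\'ekopa--Leindler
inequality holds for $f,g,h$ with respect to $e^W\dd x$, provided that these
$F$ and $G$ satisfy the assumptions of Theorem \ref{thm:main} and $b_F=b_G$.
\end{remark}

\section{A log-Sobolev inequality for pairs of log-concave measures}\label{sec:LSI}

\begin{proof}[Proof of Theorem \ref{thm:LSI}]
Exhaust $\Omega$ by an increasing sequence of convex bodies
$\Omega_j\subset\Omega$. Let $F_j,G_j$ equal $F,G$ on $\Omega_j$ and $+\infty$
elsewhere. Write $\nu_j=\mu_{F_j}$, $\mu_j=\mu_{G_j}$ and
$d_j=b_{F_j}-b_{G_j}$, and set
\[
\sigma_j^2=\max\left\{\sigma^2,\nn{\cov\nu_j}_{\mathrm{op}},
\nn{\cov\mu_j}_{\mathrm{op}}\right\},\qquad
k_j=\kappa\sigma^2/\sigma_j^2 .
\]
Then $k_j\le\kappa_n(a,\sigma_j)$, $k_j\to\kappa$ and $d_j\to b_\nu-b_\mu$.

Fix $j$ and $0<t<1$. Let $H$ be the proximal average of $F_j$ and $G_j$, with
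weights $1-t,t$ and parameter $k_j$. It is infinite outside $\Omega_j$. Let
$z\in\Omega_j$ be a point at which $F$ and $G$ are differentiable. Every
representation $z=(1-t)x+ty$ has the form $x=z-tv$, $y=z+(1-t)v$. By
$a$-convexity,
\begin{multline*}
(1-t)F_j(x)+tG_j(y)+\frac{k_j}2t(1-t)|v|^2\\
\ge(1-t)F(z)+tG(z)
+t(1-t)\left(\ip{\nabla G(z)-\nabla F(z)}{v}+\frac{a+k_j}2|v|^2\right).
\end{multline*}
Minimizing over $v$, we see that almost everywhere on $\Omega_j$,
\[
H\ge(1-t)F+tG-t(1-t)E_j,\qquad E_j=\frac{|\nabla F-\nabla G|^2}{2(a+k_j)} .
\]
Theorem \ref{thm:main} therefore gives
\[
\log\int e^{t(F-G)+t(1-t)E_j}\dd\nu_j\ge
t\log\frac{\mu(\Omega_j)}{\nu(\Omega_j)}-\frac{k_j}2t(1-t)|d_j|^2 .
\]
The functions $F$, $G$ and $E_j$ are essentially bounded on $\Omega_j$. Dividing
by $t$ and letting $t\to0$, we obtain
\[
\int(G-F)\dd\nu_j\le\int E_j\dd\nu_j+\frac{k_j}2|d_j|^2
+\log\frac{\nu(\Omega_j)}{\mu(\Omega_j)} .
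\]
Now let $j\to\infty$. Since $F\in L^1(\nu)$ and $G$ is bounded below, the
left-hand side tends to $\int(G-F)\dd\nu$. The right-hand side tends to that of
\eqref{eq:LSI} by monotone convergence.
\end{proof}

\section{Sharpness of the constants}\label{sec:sharp}

We first test Theorem \ref{thm:main} on Gaussian functions.

\begin{remark}[The range of $\kappa$]
Take $F=q/\sigma_0^2$ and $G=q/\sigma_1^2$. Put
$\tau_i=(\sigma_i^{-2}+\kappa)^{-1}$ for $i=0,1$, and
$\tau_t=(1-t)\tau_0+t\tau_1$. By \eqref{eq:V-dual}, the largest $H$ satisfying
\eqref{eq:slack} is $(\tau_t^{-1}-\kappa)q$. For this $H$, inequality
\eqref{eq:main} reads
\begin{equation}\label{eq:gauss}
\omega(\tau_t)\ge(1-t)\omega(\tau_0)+t\omega(\tau_1),\qquad
\omega(\tau)=\log\frac{\tau}{1-\kappa\tau}.
\end{equation}
The function $\omega$ is strictly convex on $(\frac1{2\kappa},\frac1\kappa)$,
and $\tau_i$ lies in this interval exactly when $\kappa\sigma_i^2>1$. So if
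$\kappa>1/\sigma^2$, any choice $\kappa^{-1/2}<\sigma_0<\sigma_1\le\sigma$
violates \eqref{eq:gauss}, although $F$ and $G$ are even and
$\sigma^{-2}$-convex. For $0\le a\le1/\sigma^2$, the best $\kappa$ in Theorem
\ref{thm:main} thus lies between $\kappa_n(a,\sigma)$ and $1/\sigma^2$. The two
bounds coincide when $a=1/\sigma^2$.

Inequality \eqref{eq:gauss} also fails if $\kappa$, $t$ and $\sigma_0$ are fixed
and $\sigma_1\to\infty$, since only its right-hand side tends to infinity. Hence
a bound on one of the two covariances is not enough.
\end{remark}

\begin{remark}[The barycenters]
Take $F(x)=\lambda q(x)$ and $G(y)=\lambda q(y-b)$. The largest $H$ satisfying
\eqref{eq:slack} is
\[
H(z)=\lambda q(z-tb)+\frac{\lambda}{\lambda+\kappa}\cdot\frac\kappa2\,t(1-t)|b|^2 .
\]
Letting $\lambda\to\infty$ shows that the exponential factor in \eqref{eq:main}
is optimal.
\end{remark}

Finally, we show that $K_n$ cannot be avoided in the case $a=0$.

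\begin{proposition}\label{prop:converse}
Fix $n$ and $0<c<1$. Suppose that the conclusion of Theorem \ref{thm:main}
holds in $\RR^n$ with $a=0$ and $\kappa=c/\sigma^2$, for every $\sigma>0$. Then
\[
K_n\le\frac1{c(1-c)} .
\]
\end{proposition}

\begin{proof}
The argument of Section \ref{sec:LSI} gives \eqref{eq:LSI} with $a=0$ and
$\kappa=c/\sigma^2$. Let $\mu$ have a regular potential, put
$\sigma^2=\nn{\cov\mu}_{\mathrm{op}}$, and take $\varphi\in C_c^\infty$. For
small $\e$, the probability measure $\nu_\e$ proportional to
$e^{\e\varphi}\mu$ is log-concave. As $\e\to0$ we have
$\cov\nu_\e\to\cov\mu$ and
\begin{align*}
\int\log\frac{\mathrm d\nu_\e}{\mathrm d\mu}\dd\nu_\e
&=\frac{\e^2}2\var_\mu\varphi+o(\e^2),\\
\int\left|\nabla\log\frac{\mathrm d\nu_\e}{\mathrm d\mu}\right|^2\dd\nu_\e
&=\e^2\int|\nabla\varphi|^2\dd\mu+o(\e^2).
\end{align*}
Moreover $b_{\nu_\e}-b_\mu=\e v+o(\e)$, where
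$v=\int(x-b_\mu)\varphi\dd\mu$, and $|v|^2\le\sigma^2\var_\mu\varphi$ by the
Cauchy--Schwarz inequality. Apply \eqref{eq:LSI} with the covariance bound
$\max\{\sigma^2,\nn{\cov\nu_\e}_{\mathrm{op}}\}$, divide by $\e^2/2$, and let
$\e\to0$. We get
\[
\var_\mu\varphi\le\frac{\sigma^2}c\int|\nabla\varphi|^2\dd\mu+c\var_\mu\varphi,
\]
which is \eqref{eq:KLS} for $\mu$ with the constant $1/(c(1-c))$.

Given an arbitrary log-concave density, convolve it with the Gaussian of
covariance $\delta\id$, multiply by $e^{-\delta q}$, and normalize. The
resulting measures have regular potentials. As $\delta\to0$ they converge weakly
to the original measure, and their covariance matrices converge as well. The
inequality therefore passes to the limit.
\end{proof}

\end{document}
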